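\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{teor}{Theorem}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{rema}{Remark}[section]
\newcommand{\tp}{^{\top}}
\newcommand{\KL}{\mathcal{D}_{KL}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\Huge Factor analysis with finite data: a short proof of existence and uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum trace factor analysis splits a covariance matrix into a diagonal part and a positive semidefinite part of least trace. When only a sample covariance is available, the matrix to be split may be sought in a Kullback-Leibler ball around it. Ciccone, Ferrante and Zorzi showed that the dual of this problem has exactly one solution.

This paper gives a short proof of their theorem. After a rescaling, the scalar multiplier can be eliminated. What remains is to maximize, over a compact convex set, the ratio of a strictly concave function to a positive convex one. The same ratio shows that the primal solution is always unique and gives a formula for recovering it.
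\end{abstract}

\section{Introduction}

A factor model explains the correlations among many observed variables through a few hidden ones. Identifying it means writing a covariance matrix as $\Sigma=R+D$, with $R$ of low rank and $D$ diagonal. Minimizing the trace of $R$ is a classical substitute for minimizing its rank \cite{tBSZ,DRS,SCPW}. To allow for estimation error, Ciccone, Ferrante and Zorzi \cite{CFZ17} let $\Sigma$ range over a Kullback-Leibler ball. Their main result is that the Lagrange dual of the resulting problem admits a unique solution. It is stated in \cite[Section IV]{CFZ17} and proved in \cite[Section V]{CFZ19}.

There are two obstacles: the dual feasible set is neither closed nor bounded, and the dual cost is not strictly convex. In \cite{CFZ17,CFZ19} existence is obtained through a chain of smaller and smaller feasible sets. It is shown in turn that, along an infimizing sequence, the scalar multiplier cannot vanish, that it cannot diverge, that the matrix multipliers cannot diverge, and that the argument of the log-determinant cannot become singular. Uniqueness requires a separate analysis of a singular Hessian of size $1+n^2$ and of the cost along its kernel. Both steps reappear in later work on graphical models \cite{CFZsl}, and the first in work on ARMA factor models \cite{FFZ}. We know of no simpler proof in the literature.

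Here both obstacles are removed at once. The dual cost is linear along rays, so on a ray where it is negative only the last feasible point matters. That point is explicit, and the relevant rays are indexed by a compact set. The proof then consists of Lemma \ref{lem_K} and Theorems \ref{th_ex} and \ref{th_un}. It needs no infimizing sequences, derivatives or duality theorems.

The tools come from fractional programming. Our change of variables is the transformation of Charnes and Cooper \cite{CC} and Schaible \cite{Sch} run backwards, from a convex program to a ratio. Replacing a ratio by a difference, as we do for uniqueness, is the standard device of Jagannathan \cite{Jag} and Dinkelbach \cite{Din}. Linearity along rays was already used in \cite[Corollary 5.2]{CFZsl} to place the optimum on the boundary, and our test point $Y_0$ comes from the proof of \cite[Lemma 5.1]{CFZ19}. The contribution is to use this linearity at the outset, to eliminate the multiplier.

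Sections \ref{sec_pb} and \ref{sec_dual} recall the problem and its dual. Section \ref{sec_ex} contains the proof. Section \ref{sec_rec}, on which that proof does not depend, treats the primal problem, and Section \ref{sec_concl} concludes.

{\em Notation:} $\mathbf{Q}_n$ is the space of real symmetric $n\times n$ matrices, with inner product $\langle A,B\rangle=\tr(AB)$. Its subspaces $\mathbf{D}_n$ and $\mathbf{M}_n$ consist of the diagonal matrices and of the matrices with zero diagonal. The operator $\chi$ sets the diagonal of a matrix to zero. We write $\succeq$ and $\succ$ for the semidefinite and definite orders, $|A|$ for the determinant and $\|A\|_2$ for the spectral norm. A condition on $A_{ii}$ is meant for all $i$. The largest eigenvalue of $A\in\mathbf{Q}_n$ is
\[
\mu(A)=\max_{v\tp v=1} v\tp Av ,
\]
which is continuous, convex and positively homogeneous in $A$. We use freely that $\log|\cdot|$ is increasing and strictly concave on the positive definite cone.

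\section{Problem Formulation}\label{sec_pb}

Let $\hat\Sigma\succ0$ be the sample covariance and put $S:=\hat\Sigma^{-1}$. For $\Sigma,\Sigma'\succ0$, the Kullback-Leibler divergence is defined by
\[
2\KL(\Sigma\|\Sigma')=\log|\Sigma'|-\log|\Sigma|+\langle\Sigma,(\Sigma')^{-1}\rangle-n .
\]
It is nonnegative and vanishes exactly when $\Sigma=\Sigma'$. The problem posed in \cite{CFZ17} is
\begin{equation}\label{primal}
\begin{aligned}
\min_{\Sigma,R,D\in\mathbf{Q}_n}\quad & \tr(R)\\
\text{subject to}\quad & R,D\succeq0,\quad D\in\mathbf{D}_n,\\
& \Sigma=R+D\succ0,\\
& 2\KL(\Sigma\|\hat\Sigma)\le\delta .
\end{aligned}
\end{equation}

\subsection{The range of $\delta$}

As in \cite{CFZ17,CFZ19}, the ball has positive radius and contains no diagonal matrix:
\begin{equation}\label{range}
0<\delta<\delta_{max}:=\log|S-\chi(S)|-\log|S| .
\end{equation}
The number $\delta_{max}$ is the least value of $2\KL(\Sigma\|\hat\Sigma)$ over diagonal $\Sigma$ \cite[Proposition 3.1]{CFZ19}, but only the expression in \eqref{range} will be used. No other assumption is made.

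\section{Dual Problem}\label{sec_dual}

The dual problem of \cite{CFZ17}, written as a minimization, has cost
\[
\tilde J(\lambda,\Gamma,\Theta):=F(\lambda,\chi(\Theta)-\Gamma),
\]
where
\[
F(\lambda,X):=-\lambda\left(\log|S+\lambda^{-1}X|-\log|S|-\delta\right).
\]
Its feasible set, with $\Gamma,\Theta\in\mathbf{Q}_n$, is
\begin{align*}
\mathcal{C}_0:=\{(\lambda,\Gamma,\Theta):\ &\lambda>0,\ \Gamma\succeq0,\ \chi(\Theta)-\Gamma\preceq I,\\
&S+\lambda^{-1}(\chi(\Theta)-\Gamma)\succ0\}.
\end{align*}
The matrix $X=\chi(\Theta)-\Gamma$ has $X_{ii}=-\Gamma_{ii}\le0$, so $(\lambda,X)$ lies in
\begin{align*}
\mathcal{C}_F:=\{(\lambda,X):\ &\lambda>0,\ X\in\mathbf{Q}_n,\ X_{ii}\le0,\\
&X\preceq I,\ S+\lambda^{-1}X\succ0\}.
\end{align*}
Conversely, each pair in $\mathcal{C}_F$ comes from exactly one triple in $\mathcal{C}_0$ that is {\em normalized}, meaning that $\Gamma\in\mathbf{D}_n$ and $\Theta\in\mathbf{M}_n$. This triple has $\Theta=\chi(X)$ and $\Gamma=\chi(X)-X$. The dual problem is therefore
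\begin{equation}\label{dual}
\min_{(\lambda,X)\in\mathcal{C}_F}F(\lambda,X).
\end{equation}
As in \cite{CFZ17}, uniqueness refers to the pair $(\lambda,X)$ or, equivalently, to the normalized triple.

\section{Existence and uniqueness of the dual solution}\label{sec_ex}

Write $X=\lambda Y$ and, for $S+Y\succ0$, define the strictly concave function
\[
g(Y):=\log|S+Y|-\log|S|-\delta .
\]
Then $F(\lambda,\lambda Y)=-\lambda g(Y)$. Moreover, for $\lambda>0$, the pair $(\lambda,\lambda Y)$ belongs to $\mathcal{C}_F$ if and only if
\begin{equation}\label{feas}
S+Y\succ0,\qquad Y_{ii}\le0,\qquad \lambda\mu(Y)\le1 .
\end{equation}
Only the last condition involves $\lambda$.

\subsection{Existence}

The rays on which the cost is nonpositive are indexed by
\[
\mathcal{K}:=\{Y\in\mathbf{Q}_n:\ S+Y\succ0,\ Y_{ii}\le0,\ g(Y)\ge0\}.
\]
This set contains $Y_0:=-\chi(S)$, for which $g(Y_0)=\delta_{max}-\delta>0$.

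\begin{lemm}\label{lem_K}
The set $\mathcal{K}$ is convex and compact, and $\mu>0$ on $\mathcal{K}$.
\end{lemm}

\begin{proof}
Convexity follows from the concavity of $g$. In terms of $W=S+Y$, the set is described by
\[
W\succeq0,\qquad W_{ii}\le S_{ii},\qquad |W|\ge e^{\delta}|S| .
\]
These conditions are closed and give $\|W\|_2\le\tr(W)\le\tr(S)$, so $\mathcal{K}$ is compact. If some $Y\in\mathcal{K}$ had $\mu(Y)\le0$, then $S+Y\preceq S$ and $g(Y)\le-\delta<0$, a contradiction.
\end{proof}

The ratio $g/\mu$ is thus continuous on $\mathcal{K}$ and positive at $Y_0$. By Weierstrass's theorem it attains a maximum
\begin{equation}\label{ratio}
p:=\max_{Y\in\mathcal{K}}\frac{g(Y)}{\mu(Y)}>0 .
\end{equation}

\begin{teor}\label{th_ex}
The dual problem \eqref{dual} has a solution, and its value is $-p$. Its solutions are exactly the pairs $(\lambda,\lambda Y)$ in which $Y$ is a maximizer in \eqref{ratio} and $\lambda=1/\mu(Y)$.
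\end{teor}

\begin{proof}
These pairs are feasible by \eqref{feas}. Now take any $(\lambda,\lambda Y)\in\mathcal{C}_F$. If $g(Y)\le0$, then $F(\lambda,\lambda Y)\ge0>-p$. If $g(Y)>0$, then $Y\in\mathcal{K}$, and \eqref{feas} gives
\[
-F(\lambda,\lambda Y)=\lambda g(Y)\le\frac{g(Y)}{\mu(Y)}\le p .
\]
Equality holds throughout if and only if $\lambda=1/\mu(Y)$ and $Y$ is a maximizer.
\end{proof}

\subsection{Uniqueness}

\begin{teor}\label{th_un}
The dual problem \eqref{dual} has exactly one solution.
\end{teor}

\begin{proof}
The function $g-p\mu$ is strictly concave and nonpositive on the convex set $\mathcal{K}$, and it vanishes at each maximizer in \eqref{ratio}. If there were two maximizers, it would be positive at their midpoint. So there is only one, and Theorem \ref{th_ex} applies.
\end{proof}

This proves the main result. We denote the maximizer by $Y^*$, the dual solution by $(\lambda^*,X^*)$ and its normalized triple by $(\lambda^*,\Gamma^*,\Theta^*)$.

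The existence theorem of \cite{CFZ17} also says that, for suitable constants, $\mathcal{C}_0$ may be replaced by the compact set $\mathcal{C}$ of its normalized triples satisfying
\begin{gather*}
\varepsilon\le\lambda\le M,\qquad \Theta-\Gamma\succeq\rho I,\qquad \Gamma\preceq\alpha I,\\
S+\lambda^{-1}(\Theta-\Gamma)\succeq\beta I ,
\end{gather*}
where $\varepsilon,\alpha,\beta>0$. This is now immediate: choose any constants for which $(\lambda^*,\Gamma^*,\Theta^*)$ satisfies the inequalities. They can even be given in terms of the data.

\begin{corr}
The minimum of $\tilde J$ over $\mathcal{C}_0$ is attained in $\mathcal{C}$ when
\begin{gather*}
\varepsilon=1/\mu(Y_0),\qquad M=\tr(\hat\Sigma)/\delta,\\
\alpha=-\rho=M\|S\|_2,\qquad \beta=|S|/(\tr S)^{n-1}.
\end{gather*}
\end{corr}

\begin{proof}
Hadamard's inequality, $|W|\le\prod_iW_{ii}$ for $W\succ0$, shows that
\begin{equation}\label{had}
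g(Y)\le g(Y_0)\quad\text{if } S+Y\succ0 \text{ and } Y_{ii}\le0 .
\end{equation}
Hence $\lambda^*g(Y_0)\ge\lambda^*g(Y^*)=p\ge g(Y_0)/\mu(Y_0)$, so $\lambda^*\ge\varepsilon$. Since $g$ lies below its tangent at $0$ and $Y^*\preceq I/\lambda^*$,
\[
0<g(Y^*)\le\langle\hat\Sigma,Y^*\rangle-\delta\le\tr(\hat\Sigma)/\lambda^*-\delta ,
\]
so $\lambda^*<M$. It follows that $X^*\succ-\lambda^*S\succeq\rho I$ and $\Gamma^*_{ii}=-X^*_{ii}\le\alpha$. Finally, the eigenvalues of $S+Y^*$ are at most $\tr(S)$ and their product is at least $|S|$, so each is at least $\beta$.
\end{proof}

\begin{rema}
The range \eqref{range} cannot be enlarged. For any $\delta$, \eqref{had} gives $F(\lambda,X)\ge\lambda(\delta-\delta_{max})$ on $\mathcal{C}_F$. Equality holds at $(\lambda,\lambda Y_0)$, which is feasible for all small $\lambda>0$. Thus \eqref{dual} has infinitely many solutions if $\delta=\delta_{max}$, and none if $\delta>\delta_{max}$. It also has none if $\delta=0<\delta_{max}$. In that case the infimum is negative and $g(0)=0$, so a solution would have $X\ne0$. But then $(2\lambda,X)$ is feasible, and strict concavity gives $F(2\lambda,X)<F(\lambda,X)$.
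\end{rema}

\section{Recovering the primal solution}\label{sec_rec}

In \cite[Section V]{CFZ17} the matrix $R$ is recovered from a linear system, and uniqueness for \eqref{primal} is reduced to uniqueness for that system. We show that the primal solution is always unique and that no system has to be solved. Put
\[
\Sigma^*:=(S+Y^*)^{-1},\qquad \Lambda^*:=I-X^* .
\]
Then $\Sigma^*$ is the gradient of $g$ at $Y^*$, while $\Lambda^*\succeq0$ and $\Lambda^*_{ii}\ge1$. The factor decomposition of $\Sigma^*$ arises as the first-order condition for \eqref{ratio}.

\begin{lemm}\label{lem_foc}
We have $\langle\Sigma^*,Y^*\rangle=g(Y^*)$, and $\Sigma^*$ belongs to
\[
\mathcal{P}:=\{R+D:\ R,D\succeq0,\ D\in\mathbf{D}_n,\ \tr(R)=p\}.
\]
\end{lemm}

\begin{proof}
Since $g(Y^*)=p\mu(Y^*)>0$, every $Y$ near $Y^*$ with $Y_{ii}\le0$ lies in $\mathcal{K}$, and so satisfies $g(Y)\le p\mu(Y)$. Taking $Y=tY^*$ shows that $g(tY^*)-tg(Y^*)$ has a local maximum at $t=1$. Differentiating gives the first claim.

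Next take $Y=Y^*+tZ$, with $Z\in\mathbf{Q}_n$, $Z_{ii}\le0$ and $t>0$ small. As $\mu$ is subadditive, $g(Y^*+tZ)\le g(Y^*)+tp\mu(Z)$. Letting $t\to0$ in the difference quotient,
\begin{equation}\label{foc}
\langle\Sigma^*,Z\rangle\le p\mu(Z)\quad\text{whenever } Z_{ii}\le0 .
\end{equation}
The set $\mathcal{P}$ is closed and convex, being the sum of a compact convex set and a closed convex cone. If $\Sigma^*\notin\mathcal{P}$, separation gives $Z\in\mathbf{Q}_n$ with $\langle\Sigma^*,Z\rangle>\langle R+D,Z\rangle$ for all $R,D$ as in the definition of $\mathcal{P}$. Each $D_{ii}$ can be arbitrarily large, so $Z_{ii}\le0$. Now choose $D=0$ and $R=p\,vv\tp$, where $v$ is a unit eigenvector of $Z$ for $\mu(Z)$. This contradicts \eqref{foc}.
\end{proof}

For a fixed covariance, uniqueness of the minimum trace decomposition is classical \cite{tBSZ,DRS}. The last step of the next proof is the known complementary slackness argument for that case; see also \cite{SCPW}.

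\begin{teor}
Problem \eqref{primal} has value $p$ and exactly one solution. This solution is $(\Sigma^*,\Sigma^*-D^*,D^*)$, where $D^*\in\mathbf{D}_n$ is given by
\begin{equation}\label{Dstar}
D^*_{ii}=(\Lambda^*\Sigma^*)_{ii}/\Lambda^*_{ii}.
\end{equation}
\end{teor}

\begin{proof}
By the definitions of $\KL$ and $g$, every $\Sigma\succ0$ satisfies
\begin{equation}\label{ident}
\begin{aligned}
2\KL(\Sigma\|\Sigma^*)={}&2\KL(\Sigma\|\hat\Sigma)-\delta\\
&+\langle\Sigma,Y^*\rangle-g(Y^*).
\end{aligned}
\end{equation}
Setting $\Sigma=\Sigma^*$ and using Lemma \ref{lem_foc} gives $2\KL(\Sigma^*\|\hat\Sigma)=\delta$. Since $\Sigma^*\in\mathcal{P}$, Problem \eqref{primal} has a feasible point of cost $p$.

Now let $(\Sigma,R,D)$ be any feasible point. Multiplying \eqref{ident} by $\lambda^*$ and using $\langle D,X^*\rangle\le0$, we get
\[
2\lambda^*\KL(\Sigma\|\Sigma^*)\le\langle\Sigma,X^*\rangle-p\le\langle R,X^*\rangle-p .
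\]
As $X^*=I-\Lambda^*$, it follows that
\[
\tr(R)\ge p+2\lambda^*\KL(\Sigma\|\Sigma^*)+\langle\Lambda^*,R\rangle .
\]
The last two terms are nonnegative. Hence the value of \eqref{primal} is $p$, and every solution has $\Sigma=\Sigma^*$ and $\langle\Lambda^*,R\rangle=0$. Because $\Lambda^*,R\succeq0$, the latter means $\Lambda^*R=0$, that is, $\Lambda^*D=\Lambda^*\Sigma^*$. The diagonal entries of this equation give \eqref{Dstar}.
\end{proof}

\section{Conclusion}\label{sec_concl}

Eliminating the scalar multiplier turns the dual problem of \cite{CFZ17} into the maximization of $g/\mu$ over a compact convex set. For every $\hat\Sigma\succ0$ and every $0<\delta<\delta_{max}$, existence then follows from continuity and uniqueness from strict concavity. The maximizer also determines the optimal factor model, which is unique as well.

\begin{thebibliography}{11}

\bibitem{CC}
A.~Charnes and W.~W. Cooper.
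\newblock Programming with linear fractional functionals.
\newblock {\em Naval Research Logistics Quarterly}, 9:181--186, 1962.

\bibitem{CFZ17}
V.~Ciccone, A.~Ferrante, and M.~Zorzi.
\newblock Factor analysis with finite data.
\newblock In {\em 56th IEEE Conference on Decision and Control (CDC)}, 2017. arXiv:1708.00401.

\bibitem{CFZ19}
V.~Ciccone, A.~Ferrante, and M.~Zorzi.
\newblock Factor models with real data: a robust estimation of the number of factors.
\newblock {\em IEEE Transactions on Automatic Control}, 64, 2019. Numbering as in arXiv:1709.01168.

\bibitem{CFZsl}
V.~Ciccone, A.~Ferrante, and M.~Zorzi.
\newblock Robust identification of ``sparse plus low-rank'' graphical models: an optimization approach.
\newblock arXiv:1901.10613, 2019.

\bibitem{DRS}
G.~Della~Riccia and A.~Shapiro.
\newblock Minimum rank and minimum trace of covariance matrices.
\newblock {\em Psychometrika}, 47:443--448, 1982.

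\bibitem{Din}
W.~Dinkelbach.
\newblock On nonlinear fractional programming.
\newblock {\em Management Science}, 13(7):492--498, 1967.

\bibitem{FFZ}
L.~Falconi, A.~Ferrante, and M.~Zorzi.
\newblock A robust approach to {ARMA} factor modeling.
\newblock arXiv:2107.03873, 2021.

\bibitem{Jag}
R.~Jagannathan.
\newblock On some properties of programming problems in parametric form pertaining to fractional programming.
\newblock {\em Management Science}, 12:609--615, 1966.

\bibitem{SCPW}
J.~Saunderson, V.~Chandrasekaran, P.~A. Parrilo, and A.~S. Willsky.
\newblock Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting.
\newblock arXiv:1204.1220, 2012.

\bibitem{Sch}
S.~Schaible.
\newblock Duality in fractional programming: a unified approach.
\newblock {\em Operations Research}, 24(3):452--461, 1976.

\bibitem{tBSZ}
J.~M.~F. ten Berge, T.~A.~B. Snijders, and F.~E. Zegers.
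\newblock Computational aspects of the greatest lower bound to the reliability and constrained minimum trace factor analysis.
\newblock {\em Psychometrika}, 46(2):201--213, 1981.

\end{thebibliography}

\end{document}
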